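\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\bx}{\mathbf{x}}

\title{On finite convergence of semidefinite relaxations and plane quartics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lasserre's hierarchy is known to converge in finitely many steps outside a hypersurface in the space of problem data. This paper determines the true size of the exceptional set. On a regular compact feasible set of dimension at least four, the objectives of large degree without finite convergence have codimension exactly 30 if there is no boundary, 20 if the boundary is smooth, and 2 if there are corners. In dimension three the values are 36, 22 and 2. On a generic compact hypersurface of even degree at least four in $\R^n$, convergence is finite for every linear objective if and only if $n\leq 30$. The main tool is a local version of Hilbert's theorem on plane quartics: a non-negative analytic germ of order four in three variables is a sum of squares, unless its leading form is equivalent to $x^4$ or $(x^2+y^2)^2$. Both exceptions are necessary.
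\end{abstract}

\begin{center}\small
{\bf Keywords}\\[1em]
semidefinite programming; sums of squares; plane quartics; degenerate minima
\end{center}

\section{Introduction}

Since the work of Lasserre \cite{l}, polynomial optimization problems have been solved by a hierarchy of semidefinite relaxations. In practice the minimum is nearly always reached at a finite order. Nie \cite{nie} explained this by proving finite convergence under the classical optimality conditions, which hold outside a hypersurface in the space of data. On the other hand, Scheiderer \cite{s00} showed that exact certificates can fail to exist as soon as the feasible set has dimension three. This paper measures how rare the failures are.

The starting point is the note \cite{h}. There Henrion studies the first relaxation of the convex hull of a plane quartic by means of Hilbert's theorem \cite{hi}, which says that a non-negative ternary quartic form is a sum of squares (SOS). He observes that the argument is confined to this degree and dimension, and asks what makes higher relaxations exact. We show that Hilbert's theorem survives the addition of higher-order terms, with two non-zero exceptions (Theorem \ref{hilbert}). In this local form it applies to degenerate minimizers in any degree and any dimension.

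Given polynomials $p_i$ and $u_j$, let
\[
\K=\{\bx\in\R^n :\: p_1(\bx)=\cdots=p_{n-m}(\bx)=0,\:\: u_j(\bx)\geq 0\:\:\forall j\}
\]
be non-empty. Let $\M_k$ be the set of polynomials $\sigma_0+\sum_j\sigma_ju_j+\sum_i\tau_ip_i$ in which the $\sigma_j$ are SOS and every term has degree at most $2k$, and let $\M=\bigcup_k\M_k$. We assume that the description of $\K$ is {\em regular}, in the following sense:
\begin{itemize}
\item at each point of $\K$, the gradients of the $p_i$ and of the vanishing $u_j$ are linearly independent, so that $\K$ has dimension $m$;
\item $R-\|\bx\|^2\in\M$ for some constant $R$.
\end{itemize}
The second condition is automatic if $\K$ is compact and there is at most one inequality \cite{sm}. It implies that $\M$ contains every polynomial which is strictly positive on $\K$ \cite{p}. A {\em boundary point} of $\K$ is a point where some $u_j$ vanishes, and a {\em corner} is a point where at least two of them vanish.

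For a polynomial $f$ with minimum $f^*$ on $\K$, the relaxation of order $k$ returns
\[
f_k=\sup\{\lambda\in\R :\: f-\lambda\in\M_k\}.
\]
We call $f$ {\em exact} if $f_k=f^*$ for some $k$. Our main result, Theorem \ref{codim}, gives the codimension of the set of non-exact objectives of large degree:
\begin{equation}\label{table}
\begin{array}{l|cc}
 & m=3 & m\geq 4\\ \hline
\mbox{no boundary (e.g. a sphere)} & 36 & 30\\
\mbox{boundary but no corner (e.g. a ball)} & 22 & 20\\
\mbox{corners (e.g. a box)} & 2 & 2
\end{array}
\end{equation}
For instance, on a sphere every member of a generic affine family of objectives with 29 parameters is exact. In Section \ref{hyper} we return to convex hulls, and obtain a sharp result for hypersurfaces of each even degree, starting with quartics.

\section{Local SOS certificates}\label{local}

Let $a$ be a minimizer of $f$. Collect the constraints $u_j$ vanishing at $a$ in a vector $u$. Complete it by some of the functions $\bx_i-a_i$, collected in a vector $v$, to a system of analytic coordinates on the manifold $\{p=0\}$. Then $f-f^*$ becomes an analytic germ $F(u,v)$ which is non-negative for $u\geq0$. A {\em certificate} for $F$ is an identity
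\[
F=\sigma_0+\sum_j\sigma_ju_j
\]
where the $\sigma_j$ are SOS of formal power series in $(u,v)$. The $N$-jet of $F$ is its Taylor polynomial of degree $N$. We call $F$ {\em robust} if, for some $N$, every analytic germ which is non-negative for $u\geq0$ and has the same $N$-jet as $F$ has a certificate.

The next lemma is a form of Scheiderer's local-global principle \cite{s03}, see also \cite{m}. We include a short proof.

\begin{lemma}\label{patch}
If $f$ is exact, then its germ at each minimizer has a certificate. If $f$ has finitely many minimizers and its germs there are robust, then $f-f^*\in\M$, and so $f$ is exact.
\end{lemma}

{\bf Proof:}
Assume $f^*=0$. Suppose $f_k=0$. Let $U\subset\K$ be a small box in the coordinates $(u,v)$, and let $b$ be a basis of the restrictions to $U$ of the polynomials of degree at most $k$. For each $\varepsilon>0$ we have $f+\varepsilon=b^TX_0b+\sum_ju_j\,b^TX_jb$ on $U$, with matrices $X_j\succeq0$. Integration over $U$ shows that the $X_j$ stay bounded as $\varepsilon\to0$. Passing to a limit gives a certificate, because the constraints which do not vanish at $a$ are squares of germs.

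For the second statement, let $P_i=\prod_a(\bx_i-a_i)^N$, the product being over the minimizers, and let $\rho=\sum_iP_i^2$. By \L{}ojasiewicz's inequality and robustness, $f-\rho$ has a certificate at each minimizer if $N$ is large. Consider any other point of the finite grid $\{P_1=\cdots=P_n=0\}$. If it lies in $\K$, then $f-\rho$ is positive there, hence the square of a power series. If it does not, then some $p_i$ is non-zero or some $u_j$ is negative there, and every power series has the form $\sigma_0+\sum\sigma_ju_j+\sum\tau_ip_i$. The Chinese remainder theorem for the ideal $(P_1^3,\ldots,P_n^3)$ now gives $\sigma\in\M$ such that $f-\rho-\sigma$ lies in this ideal. Thus
\[
f=\sigma+\sum_ic_iP_i^2
\]
with polynomials $c_i$ equal to 1 at the minimizers.

Choose $\varepsilon>0$ with $\varepsilon\rho\leq1/2$ on $\K$. Put $\theta=(1-\varepsilon\rho)^{2l}$ and $\chi=\varepsilon\sum_{j<2l}(1-\varepsilon\rho)^j$, so that $1=\theta+\rho\chi$. Then
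\[
f=\theta\sigma+\sum_i(\theta c_i+\chi f)P_i^2 .
\]
On $\K$ we have $\theta c_i+\chi f\geq\theta(c_i+2l\varepsilon f)>0$ for large $l$. So these coefficients belong to $\M$, and so does $f$. $\Box$

\medskip
The search for a certificate is simplified by three standard reductions.

First, suppose that the multiplier $\partial F/\partial u_j(0)$ is positive. Then $F-F|_{u_j=0}$ is $u_j$ times a square, so $F$ has a certificate if and only if $F|_{u_j=0}$ has one. Only the constraints with zero multiplier matter.

Second, suppose that a single constraint $u$ remains. Then $F$ has a certificate if and only if the non-negative germ $F(s^2,v)$, which is even in $s$, is SOS. Indeed, write each summand as $(A(s^2,v)+sB(s^2,v))^2$ and average over $\pm s$.

Third, let $F$ be a non-negative germ without constraints, vanishing at the origin, whose Hessian has a kernel of dimension $\kappa$. Choose linear coordinates $(w,y)$, with $y\in\R^\kappa$, in which its quadratic part is $\|w\|^2$. Let $w=\mu(y)$ solve $\nabla_wF=0$, and define the {\em reduced germ}
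\[
g(y)=F(\mu(y),y).
\]
By the Morse lemma with parameters, $F-g$ is SOS. Hence $F$ is SOS if and only if $g$ is. The $N$-jet of $g$ depends only on that of $F$, and adding to $F$ a polynomial in $y$ of order at least three adds the same polynomial to $g$. If $F$ is even in $s$ and has no term $s^2$, we can take $s$ among the variables $y$, and then $g$ is even in $s$.

We write $g_j$ for the homogeneous part of degree $j$ of $g$. Since $g$ is non-negative, $g_3=0$. Non-negative analytic germs in at most two variables are SOS \cite{br}, so the first case to be studied is $\kappa=3$. There $g_4$ is a ternary quartic form.

\section{Plane quartics}

In this section and the next, $x,y,z$ are scalar variables, and SOS refers to $\R[[x,y,z]]$. We use two known results. A non-negative analytic germ is a sum of squares of meromorphic germs (Risler \cite{r}). Every sum of squares in the fraction field of $\R[[x,y,z]]$ is a sum of four squares (Hu \cite{hu}). The task is to remove the denominators.

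\begin{lemma}\label{four}
Let $g=g_4+g_5+\cdots$ be a non-negative analytic germ in three variables. If $g_4$ is not the square of a semidefinite quadratic form, then $g$ is a sum of four squares.
\end{lemma}

{\bf Proof:}
{\em Step 1: choice of coordinates.} There is a plane on which $g_4$ is not the square of a semidefinite form. To see this, write $g_4=q^2h$ with $h$ squarefree. If $h$ is not constant, it remains squarefree on a generic plane. If $h$ is constant, then $q$ is indefinite, and it remains so on some plane. We take the plane to be $z=0$, and arrange that the coefficient of $x^4$ is 1.

Let $T=\R[[y,z]]$, with fraction field $E$. By Weierstrass preparation, $g$ is the square of a unit times a monic polynomial $W\in T[x]$ of degree four, with $W(x,0,0)=x^4$ and with leading form $g_4$. It suffices to treat $W$.

{\em Step 2: a determinantal representation.} Let $\HH$ be the quaternions and $\Lambda=\HH[[y,z]]$. For a 2-by-2 quaternion matrix, let $\Delta$ be the determinant of the 4-by-4 complex matrix given by the usual embedding $\HH\subset\C^{2\times2}$. We claim that
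\begin{equation}\label{det}
W=\Delta(xI-Z)\quad\mbox{for some}\quad
Z=\left[\begin{array}{cc}a&b\\c&d\end{array}\right]\in\Lambda^{2\times2}.
\end{equation}

Let $\pi\in T[x]$ be a monic irreducible factor of $W$, of multiplicity $\nu$. It is prime in $\R[[x,y,z]]$, with residue field $L=E[x]/(\pi)$. There is a right $\HH\otimes L$-module $V_\pi$ of dimension $2\nu$ over $L$. If $\nu$ is even, take a free module. If $\nu$ is odd, use the results of Risler and Hu to write $b_0^2W=b_1^2+\cdots+b_4^2$ with power series $b_i$ and $b_0\neq0$. The left side has odd order at $\pi$. Dividing $b_1,\ldots,b_4$ by their largest common power of $\pi$ therefore gives a non-trivial zero of the sum of four squares over $L$. Hence $\HH\otimes L\cong L^{2\times2}$, and we take $V_\pi=(L^2)^\nu$.

The space $V=\bigoplus_\pi V_\pi$ has dimension 8 over $E$. Multiplication by $x$ commutes with $\HH$ and has characteristic polynomial $W^2$. Let $N_0$ be the $\Lambda[x]$-submodule generated by a basis of $V$. It is finitely generated over $T$, since $W$ is monic and annihilates $V$. Its double dual $N\subset V$ over $T$ is again stable under $\HH$ and $x$. Reflexive modules over a two-dimensional regular local ring are free, so $N$ is free of rank 8 over $T$. Then $N/(y,z)N$ has dimension two over $\HH$. By Nakayama's lemma there is a surjection $\Lambda^2\to N$, and it is bijective because the ranks agree.

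In this basis $x$ acts by a matrix $Z\in\Lambda^{2\times2}$, whose characteristic polynomial over $E$ is $\Delta(xI-Z)^2$. Comparing monic square roots proves (\ref{det}).

{\em Step 3: a real entry is enough.} Suppose that $c\in T$. Then one of the four complex blocks of $xI-Z$ is scalar, and the formula for block determinants gives
\[
W=|(x-a)(x-d)-bc|^2,
\]
a sum of four squares. Since $\Delta$ is multiplicative, we are free to conjugate $Z$. It is thus enough to make $c$ an element of $T$ times a unit of $\Lambda$, as a diagonal conjugation then removes the unit.

{\em Step 4: making an entry real.} The matrix $Z(0)$ is nilpotent. If it is not zero, pick $v\in\HH^2$ with $Z(0)v\neq0$. In the basis $v,\,Z(0)v$ the entry $c$ is a unit, and we are done.

Otherwise $Z\equiv yZ_1$ modulo $(y^2,z)$, with $Z_1$ constant. After a constant conjugation, $Z_1$ is upper triangular, with complex diagonal entries $\lambda_1,\lambda_2$ in the closed upper half-plane. Then
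\[
g_4(x,y,0)=|x-\lambda_1y|^2\,|x-\lambda_2y|^2 .
\]
By Step 1 we have $\lambda_2\neq\lambda_1$, and hence also $\lambda_2\neq\bar\lambda_1$. The real linear map $S(\omega)=\lambda_2\omega-\omega\lambda_1$ is therefore invertible on $\HH=\C\oplus\C j$, since it multiplies the two summands by $\lambda_2-\lambda_1$ and $\lambda_2-\bar\lambda_1$.

Write $a=\lambda_1y+a'$ and $d=\lambda_2y+d'$. Conjugation by $\left[\begin{smallmatrix}1&0\\ \omega&1\end{smallmatrix}\right]$, with $\omega\in\Lambda$, replaces $c$ by
\[
\tilde c=yS(\omega)+c+d'\omega-\omega a'-\omega b\omega .
\]
Let $\partial\phi=(\phi(y,z)-\phi(0,z))/y$. The entry $\tilde c$ is independent of $y$ if and only if
\begin{equation}\label{fix}
\omega=-S^{-1}\partial\,(c+d'\omega-\omega a'-\omega b\omega).
\end{equation}
Give $y$ weight 1 and $z$ weight 2. Then $a',d',c$ have weighted order at least 2, $b$ has order at least 1, and $\partial$ lowers the order by at most 1. So the right side of (\ref{fix}) preserves the series of order at least 1, and raises the order of the difference of two such series. It has a fixed point. For this $\omega$ we get $\tilde c\in\HH[[z]]$, which is either zero or a power of $z$ times a unit. $\Box$

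\section{Double conics}

The leading forms not covered by Lemma \ref{four} are, up to linear equivalence,
\[
(x^2+y^2+z^2)^2,\qquad (x^2+y^2)^2,\qquad x^4,\qquad 0 .
\]
We treat the first two by completing squares. Give $x,y,z$ positive integer weights, and let $t\circ\xi$ denote the corresponding scaling of $\xi\in\R^3$. A {\em form of weight $j$} is a polynomial $R$ with $R(t\circ\xi)=t^jR(\xi)$. A series has weight at least $j$ if all its terms do. The lowest weighted part of a non-negative germ is non-negative. If the germ is SOS, this part is a sum of squares of forms, and no summand has terms of less than half its weight.

\begin{lemma}\label{weighted}
Let $e$ be a vector of forms of weight $\delta$, with Jacobian matrix $De$, and let $\xi_1,\ldots,\xi_l\in\R^3$ be zeros of $e$, where $l\geq0$. Assume that for every $j>\delta$:
\begin{enumerate}
\item[(i)] forms of weight $j$ take arbitrary values at the points $\xi_i$;
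\item[(ii)] every form of weight $\delta+j$ vanishing at these points equals $e^T\rho$, for a vector $\rho$ of forms of weight $j$ with $\rho(\xi_i)$ in the range of $De(\xi_i)$ for all $i$.
\end{enumerate}
Then every non-negative analytic germ $g$ with lowest weighted part $\|e\|^2$ is SOS.
\end{lemma}

{\bf Proof:}
We use arcs $\gamma_i(t)=t\circ\xi_i(t)$, where $\xi_i(t)$ is polynomial and $\xi_i(0)=\xi_i$. Each series $g(\gamma_i(t))$ is non-negative, hence a square. By (i), applied term by term, any series $b_i(t)=O(t^j)$ with $j>\delta$ are the values along these arcs of a single series of weight at least $j$. We refer to this as interpolation.

For each $j>\delta$ we construct arcs $\gamma_i$, a vector of series $G$ and a series $h$. Both $G-e$ and $h$ have weight greater than $\delta$, the remainder $R=g-\|G\|^2-h^2$ has weight at least $\delta+j$, and
\[
G(\gamma_i)=0,\qquad R(\gamma_i)=0 .
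\]
For $j=\delta+1$, take $G=e$ and $\xi_i(t)=\xi_i$, and let $h$ interpolate square roots of the $g(\gamma_i)$.

Suppose stage $j$ is reached. The part of weight $\delta+j$ of $R$ vanishes at the $\xi_i$. By (ii) it equals $2e^T\rho$, with $\rho(\xi_i)=-De(\xi_i)v_i$ for some $v_i\in\R^3$. Replace $\xi_i(t)$ by $\xi_i(t)+t^{j-\delta}v_i$, and call the new arcs $\gamma_i'$. Then
\[
G(\gamma_i')=t^jDe(\xi_i)v_i+O(t^{j+1}),\qquad R(\gamma_i')=O(t^{2j}).
\]
So $(G+\rho)(\gamma_i')=O(t^{j+1})$. By interpolation, we can add terms of weight greater than $j$ to $G+\rho$ and obtain a vector $G'$ vanishing on the new arcs.

Write $g(\gamma_i')=b_i^2$. The displayed estimates give $b_i^2-h(\gamma_i')^2=O(t^{2j})$, so $b_i-h(\gamma_i')=O(t^j)$ for a suitable sign of $b_i$. By interpolation there is $h'$ with $h'(\gamma_i')=b_i$ and $h'-h$ of weight at least $j$. Both $h'^2-h^2$ and $\|G'\|^2-\|G\|^2-2e^T\rho$ have weight greater than $\delta+j$. This is stage $j+1$.

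The corrections have increasing weights, and in the formal limit $g=\|G\|^2+h^2$. $\Box$

\begin{theorem}\label{hilbert}
Let $Q$ be a non-negative ternary quartic form. All non-negative analytic germs $Q+g_5+g_6+\cdots$ are SOS if and only if $Q$ is not linearly equivalent to $0$, $x^4$ or $(x^2+y^2)^2$.
\end{theorem}

{\bf Proof:}
For sufficiency, Lemma \ref{four} leaves only $Q=(x^2+y^2+z^2)^2$. Here Lemma \ref{weighted} applies with unit weights and $l=0$, the entries of $e$ being multiples of the six quadratic monomials. Necessity is shown by Examples \ref{motzkin}, \ref{parabolas} and \ref{cusp}. $\Box$

\medskip
By Artin's approximation theorem, the squares can be taken convergent. The next two lemmas show that, even when the leading form is $(x^2+y^2)^2$, failure requires further coincidences.

\begin{lemma}\label{ranktwo}
Let $g$ be a non-negative analytic germ with leading form $(x^2+y^2)^2$ which is not SOS. Give $x,y,z$ the weights $3,3,2$. Then:
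\begin{enumerate}
\item[(a)] the coefficients of $z^5$, $xz^4$ and $yz^4$ vanish;
\item[(b)] the part of weight 12 is $(x^2+y^2-cz^3)^2$ for some $c\in\R$;
\item[(c)] if $c\neq0$, the part of weight 13 is $(x^2+y^2-cz^3)z^2\ell(x,y)$ with $\ell$ linear; if $c=0$, the coefficients of $xz^5$, $yz^5$ and $z^7$ vanish.
\end{enumerate}
\end{lemma}

{\bf Proof:}
The monomials in (a) are the only possible terms of weight less than 12. They have odd degree, so (a) follows from non-negativity. The part of weight 12 is then a non-negative form $(x^2+y^2)^2+2z^3q(x,y)+c_0z^6$, with $q$ quadratic. If $c_0=0$, then $q=0$ and (b) holds. Otherwise, scale $z$ and rotate $(x,y)$ so that $c_0=1$ and $q=\alpha x^2+\beta y^2$. The form becomes
\[
(z^3+q)^2+2(1-\alpha\beta)x^2y^2+(1-\alpha^2)x^4+(1-\beta^2)y^4,
\]
and $|\alpha|,|\beta|\leq1$. If $\alpha\beta=1$ we get (b). We show that $g$ is SOS if $\alpha\beta<1$.

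In that case the form is $\|e\|^2$, where $e$ consists of positive multiples of $z^3+q$ and $xy$, of $x^2$ if $|\alpha|<1$, and of $y^2$ if $|\beta|<1$. In Lemma \ref{weighted} take the point $(1,0,-\alpha)$ if $|\alpha|=1$, and the point $(0,1,-\beta)$ if $|\beta|=1$. Condition (i) holds because each weight $j\geq7$ contains monomials $x^az^b$ and $y^az^b$ with $a\geq1$.

Modulo $z^3+q$ and $xy$, a form of weight at least 13 reduces to $c_1x^az^b+c_2y^az^b$ with $b\leq2$ and $a\geq3$. Suppose it vanishes at the chosen points. Then either $x^2$ occurs in $e$ or $c_1=0$, and similarly for $y$. So the form equals $e^T\rho$ for some $\rho$. At $(1,0,-\alpha)$, the range of $De$ is the coordinate plane of the first two entries. Thus we only need the coefficient of $y^2$ in $e^T\rho$, if there is one, to vanish at this point. This is arranged by using the relation $x\cdot y^2=y\cdot xy$, multiplied by a monomial in $x,z$ of weight $j-3$. The other point is treated in the same way. Hence (ii) holds and $g$ is SOS. This proves (b).

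Let $c\neq0$. The part of weight 13 is $z^2(C+z^3L)$, with $C$ cubic and $L$ linear in $(x,y)$. On the surface $x^2+y^2=cz^3$ it is non-negative and odd in $(x,y)$, hence zero. So $C=-(x^2+y^2)L/c$, as required.

Let $c=0$, and switch to the weights $2,2,1$. The only terms of weight less than 8 which may remain are $xz^5$, $yz^5$ and $z^7$. They have weight 7 and are odd in $z$, so they vanish. $\Box$

\begin{lemma}\label{half}
Let $F(u,x,y)=F_4+F_5+\cdots$ be analytic and non-negative for $u\geq0$. Suppose that $F_4(0,x,y)$ is positive definite, and that $F_4(1,x,y)$ has at most two real zeros, with a positive definite Hessian at each. Then $F(z^2,x,y)$ is SOS.
\end{lemma}

{\bf Proof:}
The form $F_4$ is non-negative everywhere. Let $e$ be a basis of the quadratic forms in $(u,x,y)$ vanishing at its real zeros. For small $\varepsilon>0$, the form $F_4-\varepsilon\|e\|^2$ is non-negative. By Hilbert's theorem it is a sum of squares of quadratic forms, and these lie in the span of $e$. So after a change of basis $F_4=\|e\|^2$.

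Put $u=z^2$. We apply Lemma \ref{weighted} with weights $2,2,1$, with $\delta=4$, and with the zeros $\xi_i=(x_i,y_i,1)$. Condition (i) is met by $z^{j-2}$ times linear forms in $(u,x,y)$. The ideal of at most two points of the projective plane is generated in degree at most two. So a form of weight $4+j$ vanishing at the $\xi_i$ equals $e^T\rho$ for some $\rho$.

It remains to remove the component $c$ of $\rho(\xi_i)$ orthogonal to the range of $De(\xi_i)$. The quadratic form $c^Te$ is singular at $\xi_i$. It is therefore $\sum_a\pm\ell_a^2$, with linear forms $\ell_a$ in $(u,x,y)$ vanishing at $\xi_i$. Let $L$ be a linear form equal to 1 at $\xi_i$ and to 0 at the other zero, if any. Then $L\ell_a=c_a^Te$ for constant vectors $c_a$. The vector $\tau=Lc-\sum_a\pm\ell_ac_a$ satisfies $e^T\tau=0$ and $\tau(\xi_i)=c$. Subtracting $z^{j-4}L\tau$ from $\rho$ removes $c$ and does not affect the other zero. So (ii) holds. $\Box$

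\section{Examples}

\subsection{Motzkin}\label{motzkin}

The Motzkin sextic $g=x^4y^2+x^2y^4+z^6-3x^2y^2z^2$ is non-negative and is not a sum of squares of forms \cite{cl}. So it is not SOS as a germ. In contrast, Lemma \ref{four} shows that $\varepsilon x^2y^2+g$ is a sum of four squares of germs for every $\varepsilon>0$. The same is true with any non-negative germ of order at least six in place of $g$.

\subsection{Tangent parabolas}\label{parabolas}

Let $g=x^2(x+y^2)^2-4xz^6+3z^8$, whose leading form is $x^4$. It is clearly non-negative for $x\leq0$. For $x\geq0$ it is at least $x^4-4xz^6+3z^8\geq0$.

With weights $2,1,1$ it is a form of weight 8. If it were SOS, we would have $g=\|G\|^2$ for a polynomial vector $G$. Setting $x=0$ shows that $G=cz^4+xH$, with $c$ a constant vector. On $x=-y^2$ we have $\|G\|^2=4y^2z^6+3z^8$, so there $G$ has degree exactly one in $y$. But there $G-cz^4$ is divisible by $y^2$, a contradiction.

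\subsection{Cusp of revolution}\label{cusp}

Use the weights $3,3,2$. Let $q=x^2+y^2-cz^3$ with $c\neq0$, and consider a germ
\[
g=(q+z^2\ell(x,y))^2+H+(\mbox{terms of weight at least 15}),
\]
where $\ell$ is linear and $H$ is a form of weight 14. Assume that $H>0$ on $\{q=0\}\setminus\{0\}$, and that $g_5$ is not divisible by $x^2+y^2$. A simple instance is
\[
g=(x^2+y^2-z^3)^2+z^7+x^5 .
\]

The origin is a strict local minimizer. Indeed, uniformly for $\xi$ on the unit sphere,
\[
t^{-12}g(t\circ\xi)=(q+tz^2\ell)^2(\xi)+t^2H(\xi)+O(t^3),
\]
which is positive for small $t>0$.

Suppose that $g=\sum_ih_i^2$. Each $h_i$ has weight at least 6. Its part of weight 6 vanishes on $\{q=0\}$, so it is a multiple of $q$. Hence the ordinary quadratic part of $h_i$ is a multiple of $x^2+y^2$. Then $x^2+y^2$ divides $g_5$, a contradiction.

The first assumption holds when the coefficient of $z^7$ is large and has the sign of $c$. The second excludes at most one value of the coefficient of $x^5$. So these germs fill a subset of full dimension among the jets satisfying (a), (b) and (c) of Lemma \ref{ranktwo} with $c\neq0$. The same is true among such jets which are even in $y$.

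\subsection{Choi--Lam}\label{choilam}

The quartic $w^4+x^2y^2+y^2z^2+z^2x^2-4xyzw$ is non-negative and not SOS \cite{cl}. It is invariant under the reflection exchanging $x$ and $y$. The cone of SOS quartics is closed, so adding a small multiple of $(w^2+x^2+y^2+z^2)^2$ gives a positive definite quartic with the same properties.

Thus the positive definite quartics in four variables which are not SOS form a non-empty open set, also among quartics even in one variable. A germ with such a leading form has a strict local minimum and is not SOS.

\subsection{Corner}\label{corner}

Let two constraints be active, both with zero multiplier, and let the quadratic part of $F$ be close to $u_1^2+3u_1u_2+u_2^2+\|v\|^2$. Then $F$ has a strict local minimum on $\{u\geq0\}$. In a certificate, all the $\sigma_j$ would vanish at the origin. The quadratic part of $F$ would then be that of $\sigma_0$. This is impossible, since it is indefinite.

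\section{Exactness}

We now count conditions. A jet is called {\em critical} if it has no constant or linear term.

\begin{lemma}\label{jets}
\begin{enumerate}
\item[(a)] Among critical 8-jets in $m$ variables, those of non-negative germs which are not SOS lie in a semialgebraic set of codimension at least 30, and at least 36 if $m\leq3$. The bound 30 also holds for 6-jets.
\item[(b)] Among critical 8-jets in $m$ variables which are even in one variable $s$, those of non-negative even germs which have no term $s^2$ and are not SOS lie in a semialgebraic set of codimension at least 20, and at least 22 if $m\leq3$.
\end{enumerate}
\end{lemma}

{\bf Proof:}
By Section \ref{local} we have $\kappa\geq3$. Once the Hessian is fixed, the coefficients of degree at least three of the reduced germ $g$ can be used as part of a coordinate system on the space of jets. All linear changes of variables below can be chosen semialgebraically, and do not affect dimensions.

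A Hessian kernel of dimension $\kappa$, together with $g_3=0$, imposes
\[
\binom{\kappa+1}{2}+\binom{\kappa+2}{3}
\qquad\mbox{and}\qquad
1+\binom{\kappa}{2}+\binom{\kappa+1}{3}+(\kappa-1)
\]
conditions in cases (a) and (b) respectively. For $\kappa\geq4$ these numbers are at least 30 and 20. For $\kappa=3$ they are 16 and 10, and we need further conditions.

Let $\kappa=3$. The form $g_4$ lies in a space of dimension 15 in case (a), and 9 in case (b). By Theorem \ref{hilbert} we may assume that it is $0$, $x^4$ or $(x^2+y^2)^2$. In case (b) the reflection preserves $x^2$, respectively $x^2+y^2$, so we can take $s$ to be one of $x,y,z$.

If $g_4=0$, then $g_5=0$. If $g_4=x^4$, then $x^2$ divides $g_5$: with weights $3,2,2$, the other quintic monomials are the only possible terms of weight less than 12, and they have odd degree. If $g_4=(x^2+y^2)^2$, we use Lemma \ref{ranktwo}. This gives the table below. The second summand is the codimension of the set of forms $g_4$ of the given type. The numbers in brackets count conditions (a), (b) and (c) of Lemma \ref{ranktwo}.
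{\small
\[
\begin{array}{l|l|ll}
g_4 & \mbox{case (a)} & \mbox{case (b)} & \\ \hline
0 & 16+15+21=52 & 10+9+12=31 & \\ \hline
x^4 & 16+12+11=39 & 10+8+6=24 & s=x\\
 & & 10+7+6=23 & s=y\\ \hline
(x^2+y^2)^2,\ c\neq0 & 16+10+(3+3+4)=36 & 10+6+(2+2+2)=22 & s=y\\ \hline
(x^2+y^2)^2,\ c=0 & 16+10+(3+4+3)=36 & 10+6+(2+3+2)=23 & s=y\\
 & & 10+6+(2+1+0)=19 & s=z
\end{array}
\]}%
Note that $s=z$ forces $c=0$. If the last number in each bracket is dropped, only 6-jets are involved, and all totals in case (a) are still at least 32. This proves (a).

For (b) we must find three more conditions in the last line. There $g=F(z^2,x,y)$, where $F$ has order four and
\[
F_4=(x^2+y^2)^2+u\,C(u,x,y).
\]
The ten coefficients of the cubic form $C$ belong to the 8-jet of $g$ and have not yet been constrained. By Lemma \ref{half}, the non-negative polynomial $F_4(1,x,y)$ has at least three zeros, or a zero with a singular Hessian.

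Three zeros cannot be collinear, since $F_4$ would then vanish on a real line, which meets $u=0$. Three non-collinear double points impose nine independent linear conditions on $C$, and they depend on six parameters.

At a zero with a singular Hessian, the value and the gradient vanish, the Hessian annihilates some direction, and the cubic term vanishes in that direction. These are six independent linear conditions on $C$, and the point and direction depend on three parameters.

In both cases the codimension increases by three, to 22. $\Box$

\medskip
We say that a set has codimension $c$ if it contains a semialgebraic set of codimension $c$ and is contained in another one. Let $\R[\bx]_D$ be the space of polynomials of degree at most $D$.

\begin{theorem}\label{codim}
Let $\K$ be regular, of dimension $m\geq3$, and let $D\geq73$. The codimension $c$ of the set of non-exact objectives in $\R[\bx]_D$ is given by table (\ref{table}).
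\end{theorem}

{\bf Proof:}
Let $N=\dim\R[\bx]_D$. Divide $\K$ into strata according to the set of vanishing constraints. Each stratum is covered by finitely many relatively open semialgebraic pieces on which the same variables $\bx_i$ can be used for the coordinates $v$. On such a piece, the 8-jet of $f$ at $a$ depends semialgebraically on $(f,a)$. For fixed $a$ it is a surjective linear function of $f$.

At a minimizer, the linear terms in $v$ vanish, and their number is the dimension of the stratum. Consider a semialgebraic set of codimension $c'$ among the jets with no constant term and no linear term in $v$. It follows that the pairs $(f,a)$ for which the jet of $f-f(a)$ lies in this set form a semialgebraic set of dimension $N-c'$.

{\em The codimension is at least $c$.} By Lemma \ref{patch}, a non-exact $f$ has infinitely many minimizers, or a germ which is not robust.

In the first case there are 37 distinct points at which $f$ takes the same value and is critical along the stratum. Since $D\geq73$, values and gradients at 37 points can be prescribed independently. So these $f$ lie in a semialgebraic set of codimension at least 36.

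In the second case the 8-jet of $f-f^*$ at some minimizer is that of a non-negative germ without certificate. We apply the first two reductions of Section \ref{local}, which are surjective linear maps on jets. If no multiplier vanishes, Lemma \ref{jets}(a) applies. If exactly one vanishes, which requires a boundary point, Lemma \ref{jets}(b) applies. The vanishing of two multipliers requires a corner and has codimension two. In each case the codimension is at least $c$.

{\em The codimension is at most $c$.} According to the row of table (\ref{table}), choose a stratum on which exactly zero, one or two inequality constraints vanish. It exists by regularity. For $m=3$ use Example \ref{cusp}, and for $m\geq4$ use Example \ref{choilam} as reduced germ, taking the even versions at a boundary point. At a corner use Example \ref{corner}. In each case we obtain a semialgebraic family of jets of codimension exactly $c$, all of whose germs have a strict local minimum and no certificate.

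The corresponding pairs $(f,a)$ form a set of dimension $N-c$. This set is a union of lines $\{(f+\lambda\|\bx-a\|^{10},a):\lambda\in\R\}$. For large $\lambda$, the point $a$ is the only global minimizer. The pairs with this property form a semialgebraic set containing a half-line of each line, so it also has dimension $N-c$. Its projection to $\R[\bx]_D$ is injective, and by Lemma \ref{patch} the image consists of non-exact objectives. $\Box$

\medskip
The bound $D\geq73$ serves only to discard objectives with infinitely many minimizers. For the non-exact objectives with finitely many minimizers, the proof gives the same codimensions as soon as $D\geq10$.

\section{Hypersurfaces}\label{hyper}

We now take the setting of \cite{h} in arbitrary dimension. The set $\K=\{\bx\in\R^n:p(\bx)=0\}$ is a compact hypersurface and the objectives are linear. The affine functions in $\M_k$ define an outer semidefinite approximation of the convex hull of $\K$. The question is whether every supporting hyperplane of the convex hull appears at some order $k$.

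\begin{theorem}\label{thirty}
Let $d\geq4$ be even and $n\geq2$.
\begin{enumerate}
\item[(a)] If $n\leq30$, there is a proper algebraic subset of $\R[\bx]_d$ with the following property. For every $p$ outside it with $\K$ compact and non-empty, all affine functions which are non-negative on $\K$ belong to $\M$.
\item[(b)] If $n\geq31$, there is a non-empty open set of $p\in\R[\bx]_d$ for which $\K$ is compact and non-singular, and some linear objective is not exact.
\end{enumerate}
\end{theorem}

{\bf Proof:}
(a) For generic $p$ the complex projective hypersurface is non-singular, so its Gauss map is finite. Then $\K$ is regular, and each non-constant linear $f$ has finitely many minimizers. By Lemma \ref{patch} it remains to prove robustness.

Let $a$ be a minimizer, and let $\psi$ be the restriction of $p$ to the tangent hyperplane $H=\{f=f^*\}$, in coordinates centered at $a$. With $t=f-f^*$, the set $\K$ is locally a graph $t=F$ over $H$, and $p$ is a unit times $t-F$. So $\pm\psi$ is a positive unit times $F$, and $F$ is robust if $\pm\psi$ is.

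The pairs $(a,H)$ with $a\in H$ depend on $2n-1$ parameters. For each of them, $p\mapsto\psi$ is a linear surjection onto the polynomials of degree at most $d$ in $n-1$ variables, and criticality of $\psi$ imposes $n$ conditions. It therefore suffices to show that the critical $\psi$ whose 6-jet satisfies the conditions found in Lemma \ref{jets}(a) have codimension at least $n$. For $d\geq6$ this is that lemma, since $n\leq30$.

Let $d=4$. The conditions for $\kappa\geq4$ involve only the 3-jet, so they still have codimension at least 30. For $\kappa=3$, write $\psi=\|w\|^2+\psi_3+\psi_4$ with $w\in\R^{n-4}$ and $y\in\R^3$. Write the part of $\psi_3$ which is linear in $w$ as $-2w^TA(y)$. Then $\mu(y)=A(y)+O(\|y\|^3)$.

If the entries of $A$ do not span the six-dimensional space of quadratic forms in $y$, we have a rank condition of codimension at least $n-9$. It is independent of the 16 conditions $\kappa=3$, $g_3=0$, and the total exceeds $n$.

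Suppose that they do span this space. A variation $\dot\psi$ changes the reduced germ, to first order, by $\dot\psi(\mu(y),y)$. Take for $\dot\psi$ a cubic or a quartic in $y$, or $w_i$ times a cubic in $y$, or $w_iw_j$ times a quadratic form in $y$. The resulting leading terms span the forms of degrees 3, 4, 5 and 6. So $(\psi_3,\psi_4)\mapsto(g_3,\ldots,g_6)$ is a submersion, and the count of Lemma \ref{jets}(a) remains valid.

(b) Write $\bx=(t,w,y)$ with $w\in\R^{n-5}$ and $y\in\R^4$. Let $Q(y)$ be a positive definite quartic which is not SOS. Its four partial derivatives are linearly independent. Since $n-5\geq26$, there are a vector $A(y)$ of quadratic forms and a vector $C(y)$ of cubic forms such that the entries of $A+C$, together with these derivatives, span the $10+20$ dimensional space of quadratic and cubic terms in $y$. Put
\[
\phi=\|w-A\|^2+Q+\|w\|^4-2w^TC,\qquad
p_0=(\phi+t^4-t)(1+\|\bx\|^2)^{(d-4)/2}.
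\]
We may take $A$ and $C$ supported on different entries, and $C$ arbitrarily small. Then $\phi$ and its quartic part are positive away from the origin. So the top-degree form of $p_0$ is definite. On $\{p_0=0\}$ we have $t\geq0$, with equality only at the origin.

For $p$ close to $p_0$, the set $\K$ is compact and lies in a small neighborhood of $\{p_0=0\}$. Near the origin it is a graph $t=F_p(w,y)$, strictly convex in $w$. For small $\lambda\in\R^{n-5}$, let $g_{p,\lambda}(y)$ be the local minimum over $w$ of $F_p-2\lambda^Tw$. It is analytic in $(p,\lambda,y)$. At $(p,\lambda)=(p_0,0)$ the minimizer is $w=A+C+O(\|y\|^6)$, so
\[
g_{p_0,0}=Q+O(\|y\|^5),\qquad
\nabla_\lambda g_{p_0,\lambda}|_{\lambda=0}=-2(A+C)+O(\|y\|^6).
\]

Consider the map sending $(\lambda,\eta)$ to the quadratic and cubic Taylor terms of $g_{p,\lambda}$ at $y=\eta$. For $p=p_0$ it vanishes at the origin, and its derivative
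\[
(\lambda,\eta)\mapsto\eta^T\nabla Q-2\lambda^T(A+C)
\]
is surjective. So for every $p$ close to $p_0$ it has a zero $(\lambda,\eta)$ close to the origin. Let $\ell$ be the affine Taylor part of $g_{p,\lambda}$ at $\eta$. Then
\[
g_{p,\lambda}(y)-\ell(y)=Q'(y-\eta)+O(\|y-\eta\|^5)
\]
uniformly in $p$. The quartic $Q'$ is close to $Q$, hence positive definite and not SOS.

The affine function $f=t-2\lambda^Tw-\ell(y)$ is therefore non-negative on $\K$ in a fixed neighborhood of the origin, and it vanishes at one point there. It is positive on the rest of $\K$, being close to $t$. Its reduced germ at the minimizer has leading form $Q'$, so $f$ is not exact by Lemma \ref{patch}. Discarding the singular hypersurfaces leaves a non-empty open set. $\Box$

\section{Conclusion}

This paper extended Hilbert's theorem from ternary quartic forms to analytic germs with a quartic leading form. The extension gives the exact codimension of the set on which Lasserre's hierarchy fails to converge finitely, for every regular feasible set of dimension at least three.

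The finite convergence theorems of Marshall \cite{m} and Nie \cite{nie} assume strict complementarity and a non-degenerate Hessian. Scheiderer's local-global principle \cite{s03}, combined with the two-variable theorem of Bochnak and Risler \cite{br}, covers Hessian kernels of dimension at most two. On a set without boundary this gives the lower bound 16 for the codimension. For feasible sets of dimension two, see \cite{s06}. The closest result to Theorem \ref{hilbert} that we know is due to Benoist \cite{b}, who proved that a non-negative {\em polynomial} of degree four in three variables is SOS in every local ring. In that situation a germ of order four is homogeneous, so no higher-order terms have to be absorbed.

Several of our tools are classical. The use of a leading form which is not SOS as an obstruction, as in Examples \ref{motzkin} and \ref{choilam}, can be found in \cite{s00}. Ordering degenerate minima by codimension is the method of singularity theory, see Vasil'ev \cite{v}. Step 2 of Lemma \ref{four} is a quaternion version of the Latimer--MacDuffee correspondence between modules and matrices.

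Our results give no bound on the order at which convergence occurs. In particular, the order in Theorem \ref{thirty} may depend on the hyperplane. A single order is known to suffice for non-singular compact curves \cite{s18}, and under curvature assumptions \cite{ks}. The persistent failures in \cite{h}, the bean and the water drop, are caused by singular points. Theorem \ref{thirty} shows that from dimension 31 on there are non-singular quartics for which no small perturbation removes the failure.

We do not know whether three squares suffice in Lemma \ref{four}, as they do for forms. It would also be interesting to compute the last row of table (\ref{table}) when products of the constraints are allowed in the certificates, since Example \ref{corner} then disappears.

\end{document}
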